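\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[round]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{as}{Assumption}
\newtheorem{lem}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\lead}{\rightsquigarrow}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Adaptive Policies for Markov Decision Processes under Incomplete Information and Nonasymptotic Cost Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study average reward Markov decision processes with unknown transition law and outcome distributions, when several average costs must stay within budget at every time and on every sample path. We assume no safe action, no strict feasibility and no nondegeneracy. For every feasible irreducible model without initial reserve we construct a consistent policy with loss $O(\sqrt n)$ for all distributions with finite means. In an arbitrary finite model, such a policy exists whenever any consistent policy does. Our main result, for irreducible models and outcomes with a moment of order above one, is a single policy that nearly matches the best complete information loss at every parameter value. When that loss is subpolynomial, the policy loses $O(g(n)\log n)$, for any prescribed $g\uparrow\infty$. Otherwise it is within a factor $O(g(n)\log n)$ of that loss. The factor $g$ cannot be removed.
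\end{abstract}

\section{Introduction}

This paper concerns the adaptive control of a finite Markov decision process whose transition law and outcome distributions are unknown. The controller maximizes the long-run average outcome. Each transition incurs several costs, and the average of each cost over the first $n$ periods must be within budget for every $n$. \citet{bk12} treated independent populations under a constraint imposed only in the limit. They observed that such a constraint lets a policy borrow for arbitrarily long intervals, and they asked for consistent and efficient policies for Markov decision processes with one or more nonasymptotic constraints. We address this problem with the constraints imposed on every sample path.

Mathematically, two things change when borrowing is forbidden. First, an action cannot be tried unless its worst consequences can be paid for, so the usual linear program may give the wrong value. Second, random costs cause a loss even under complete information. This loss may be bounded or of order $n^{1/2},n^{1/4},n^{1/8},\ldots$, depending on exact equalities among the unknown parameters. Estimation errors, summed over $n$ periods, are of order $\sqrt n$. A good policy must therefore be far more accurate than its estimates seem to allow.

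Consistent policies based on sparse forced selections go back to \citet{rob52}. \citet{lr85} and \citet{bk96} found the optimal logarithmic loss for independent populations, and \citet{bk97} found it for irreducible Markov decision processes. These models have no side constraints.

For independent populations with sample path constraints, \citet{bkk17,bkk18} obtain efficient policies when the costs are known and deterministic. Random costs under a total budget are studied by \citet{bks18} and \citet{fj15}. For replenished budgets and bounded outcomes, \citet{kk22} and \citet{ety25} prove logarithmic bounds. Both assume a null action that safely restores the budget, and both impose separation conditions that exclude degenerate instances. Work on learning constrained average reward processes, such as \citet{sgs20}, \citet{cjl22} and \citet{ybl26}, bounds the amount of constraint violation, or its expectation, and does not exclude violation on every path.

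The closest model to ours is the energy Markov decision process of \citet{bkn16}. They treat one constraint and a known law, and leave several constraints for future work. Their device of interrupting a linear programming policy in order to rebuild the reserve is also used here. We credit other borrowed ideas where they appear.

Our contribution consists of three theorems. Theorem 1 shows that in the irreducible model of \citet{bk97}, with any number of constraints, mere feasibility implies the existence of a consistent policy with loss $O(\sqrt n)$. Theorem 2 shows that in every finite model either no consistent policy exists or one has loss $O(\sqrt n)$. Theorem 3, the main result, gives one policy that is optimal up to an essentially logarithmic factor at every parameter value, including the degenerate ones. Thus, in irreducible models, incomplete information never changes the exponent of the loss. Our efficiency results concern rates; we do not determine exact constants.

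Section 2 describes the model and reduces it to a finite linear program. Sections 3 and 4 construct the two policies. Section 5 gives examples that show the sharpness of the rates, and Section 6 discusses what remains open.

\section{Model description}

There are finitely many states and actions. Each action is available at exactly one state, and each state has at least one action. An action $a$ has a finite nonempty set of \emph{arcs}. When $a$ is taken, one of its arcs $o$ is drawn with probability $p(o)>0$ and is observed. The process moves to the destination of $o$, pays a cost $c(o)\in\mathbb{Q}^L$, and yields an outcome with distribution $f_o$, independently of the past. The arcs, with their destinations and costs, are known. The parameter $\theta=(p,f)$ is unknown. A model with one state describes sampling from populations with random costs.

\begin{as}
Every $f_o$ has a finite mean.
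\end{as}

Let $\mu(a)$ be the mean outcome of action $a$, let $A_t$ be the action in period $t$, and let $S_n$ be the total outcome in $n$ periods. The budget per period is $C_0\in\mathbb{Q}^L$. We choose units so that the \emph{increments} $d(o)=C_0-c(o)$ are integer vectors, and let $\Delta\ge1$ bound their entries in absolute value. The \emph{reserve} $Y_n$ is an initial reserve $y_0\in\mathbb{N}^L$ plus the first $n$ increments. Its coordinates are called \emph{resources}. Policies may be randomized and history dependent.

\begin{defn}
A policy is feasible if $Y_n\ge0$ for all $n$ on every sample path.
\end{defn}

For $y_0=0$ this says that the average cost never exceeds $C_0$. We assume throughout that a feasible policy exists. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the model and on $\theta$.

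\subsection{Complete information framework}

The optimal value under complete information is
\[
z^*(\theta)=\sup_{\pi\text{ feasible}}\E^\pi_\theta\Big[\liminf_{n\to\infty}S_n/n\Big].
\]
The strong law of large numbers, applied to each action, gives
\begin{equation}\label{slln}
S_n-\sum_{t\le n}\mu(A_t)=o(n)\quad\text{a.s.}
\end{equation}
under every policy. Since outcomes can be replaced by private randomization, $z^*$ depends only on $p$ and the means.

A \emph{configuration} is a pair $q=(x,y)$ of a state and a reserve $y\in\mathbb{N}^L$. The initial one is $q_0=(x_0,y_0)$. We write $q+v=(x,y+v)$, and $q'\ge q$ if $q'=q+v$ with $v\ge0$. A set $U$ of configurations is \emph{invariant} if it is upward closed and at each $q\in U$ some action has all its successors in $U$. Such actions are \emph{allowed} at $q$. The set $W$ of configurations that admit a feasible policy is invariant, and feasible policies use only actions allowed in $W$.

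Given $U$, write $q\lead q'$ if some finite path of allowed actions and their arcs leads from $q$ to a configuration $\ge q'$. A path allowed from $q$ is also allowed from $q+v$ for $v\ge0$, and it ends $v$ higher. Hence $\lead$ is transitive. By Dickson's lemma, $U$ has finitely many minimal elements.

We call $(U,b)$ a \emph{base} if $U$ is invariant, $b\in U$, and $q\lead b$ for all $q\in U$. None of these notions depends on $\theta$.

\begin{as}
$(W,q_0)$ is a base.
\end{as}

Assumption 2 is automatic when $y_0=0$ and every deterministic stationary policy has an irreducible chain. To see this, take $q\in W$. At each state that can be reached from $q$ by allowed paths, choose an action allowed at some configuration so reached. This set of states is closed under the chosen actions, so it contains $x_0$. Every configuration at $x_0$ is $\ge q_0$. The assumption also holds, for any $y_0$, in a one-state model with a null action that replenishes every resource.

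\begin{lem}\label{steer}
Let $U$ be invariant and let $\mathcal T$ be a set of configurations. Suppose that each $q\in U$ satisfies $q\lead q'$ for some $q'\in\mathcal T$. Then a rule that does not depend on $\theta$ and uses only allowed actions reaches a configuration above an element of $\mathcal T$. The time it takes has a geometric tail, uniformly in the starting point.
\end{lem}

\begin{proof}
Fix a suitable path from each minimal element of $U$. Follow the path of a minimal element below the current configuration, and start again whenever a different arc is drawn. The finitely many paths have bounded lengths and positive probabilities.
\end{proof}

Fix a base $(U,b)$, and let $Q$ be the set of configurations reachable from $b$ by allowed paths. With $\mathbf e_j$ the unit vectors, let
\[
J=\{j:b\lead b+\mathbf e_j\},\qquad \mathbf 1_J=\sum_{j\in J}\mathbf e_j .
\]
We say that $(x,y)$ lies \emph{over} $s=(x,(y_j)_{j\notin J})$. Let $(s,K)$ be the configuration over $s$ with $y_j=K$ for all $j\in J$. The \emph{reduced model} $H$ has as states those $s$ over which some $q\in Q$ lies. Its actions at $s$ are those allowed at some such $q$. Copies of an action at different states of $H$ are regarded as distinct. Let $s_0$ be the state under $b$.

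\begin{lem}\label{reduce}
The model $H$ is finite and strongly connected. There is an integer $K$ such that $(s,K)\in U$ and all actions of $H$ at $s$ are allowed at $(s,K)$, for every $s$. From every $q\in U$ over a state of $H$, a rule as in Lemma \ref{steer} reaches a configuration $\ge q+\mathbf 1_J$. Another such rule reaches a configuration $\ge(s_0,K)$.
\end{lem}

\begin{proof}
Suppose $y_j$ is unbounded on $Q$. Then some $q\in Q$ satisfies $q\ge b'+\mathbf e_j$ with $b'$ minimal in $U$. Hence $b\lead q\lead b+\mathbf e_j$ and $j\in J$. So $H$ is finite. From any $q\in Q$ a path leads to a configuration $\ge b$. By the definition of $J$, that configuration lies over $s_0$. So $H$ is strongly connected.

Every large $K$ has the second property, because $U$ is upward closed. Take $K$ also larger than all coordinates of the minimal elements of $U$. Since $b\lead b+K\mathbf 1_J$, we have $q\lead(s,K)$ for all $q\in U$ and all $s$. Thus Lemma \ref{steer} applies to each target $(s,K)$. Given $q$ over $s$, write $q=b'+v$ with $b'$ minimal and $v\ge0$. Set $v$ aside and steer from $b'$ to $(s,K)$. The final configuration is at least $(s,K)+v\ge q+\mathbf 1_J$.
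\end{proof}

We call the passage from $q$ to $q+\mathbf 1_J$ a \emph{recovery}. After a recovery, or after steering to any target, our policies write off the excess and act as if they were exactly at the target. This is safe because $U$ is upward closed. If $J$ is empty, recoveries take no time.

Any policy in $H$ can now be run feasibly. Before each of its periods, which we call \emph{regular}, we make recoveries until every resource in $J$ is at least $K$. Let $D_t\in\mathbb{Z}^J$ be the total increment in the first $t$ regular periods. The number of recoveries before regular period $t+1$ is at most
\begin{equation}\label{nrec}
K+\max_{0\le t'\le t}\ \max_{j\in J}\,(-D_{t',j}).
\end{equation}

A \emph{class} $\kappa$ is a recurrent class of a deterministic stationary policy in $H$, together with its actions. Fix a root state in each class. An \emph{excursion} of $\kappa$ runs from the root to the first return to it. Successive excursions are i.i.d.\ and their lengths have geometric tails, so the classes play the role of populations. Let $t_\kappa$, $r_\kappa$ and $d_\kappa\in\mathbb{R}^J$ be the mean length, total outcome and increment of an excursion. Consider the linear program
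\begin{equation}\label{lp}
z=\max\Big\{\sum_\kappa r_\kappa u_\kappa:\ \sum_\kappa d_\kappa u_\kappa\ge0,\ \sum_\kappa t_\kappa u_\kappa=1,\ u\ge0\Big\}
\end{equation}
and its dual
\begin{equation}\label{dlp}
\min\big\{z':\ z't_\kappa-\lambda\cdot d_\kappa\ge r_\kappa\ \text{for all }\kappa,\ \lambda\ge0\big\}.
\end{equation}

A \emph{flow} is a nonnegative vector $\xi$, indexed by the actions of $H$, for which inflow under $p$ equals outflow at every state. Its \emph{drift} is $\bar d(\xi)=\sum_a\xi_a\sum_{o\text{ of }a}p(o)d(o)$, restricted to $J$. The vector of mean action counts in an excursion is a flow. Every flow is a nonnegative combination of these vectors: the support of a nonzero flow contains a class, and subtracting the largest possible multiple of its vector reduces the support. So \eqref{lp} maximizes $\mu\cdot\xi$ over flows of mass one with nonnegative drift. The uniformly random policy gives a flow with full support, so every action of $H$ belongs to a class.

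\begin{lem}\label{slater}
Program \eqref{lp} has a feasible point with $\sum_\kappa d_\kappa u_\kappa>0$ in every coordinate. Every policy that starts at $b$ and uses allowed actions satisfies $\limsup S_n/n\le z$ a.s.
\end{lem}

\begin{proof}
Such a policy stays in $Q$ and so traces a path in $H$. By the strong law, almost surely every limit point $\xi$ of its action frequencies is a flow. Along the corresponding subsequence, $S_n/n\to\mu\cdot\xi$ and $Y_{n,j}/n\to\bar d_j(\xi)\ge0$ for $j\in J$. This proves the second claim. For the first, use the policy that makes recoveries forever. Their durations have uniformly geometric tails, so $\liminf Y_{n,j}/n>0$ a.s.\ for $j\in J$.
\end{proof}

Thus strict feasibility need not be assumed. A resource that cannot be increased becomes part of the state, and the others satisfy it automatically.

\subsection{Incomplete information framework}

An adaptive policy may use the arcs, the costs and the observed history, but not $\theta$.

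\begin{defn}
A policy is consistent if it is feasible and $S_n/n\to z^*(\theta)$ a.s.\ for every $\theta$ under consideration.
\end{defn}

As with the constraints, we measure performance at whatever time the process is terminated.

\begin{defn}
The loss of a feasible policy $\pi$, and the optimal loss under complete information, are
\[
R^\pi_n(\theta)=\sup_{\tau\le n}\E^\pi_\theta\big[\tau z^*(\theta)-S_\tau\big],\qquad
R^*_n(\theta)=\inf_{\pi\text{ feasible}}R^\pi_n(\theta),
\]
where $\tau$ ranges over stopping times.
\end{defn}

Both quantities are nonnegative and nondecreasing in $n$. Taking $\tau=n$ shows that $R_n^\pi$ bounds the usual regret. The policy in the infimum may be tailored to $\theta$ and $n$. By optional stopping,
\begin{equation}\label{Lambda}
\E[\tau z-S_\tau]=\E\Lambda_\tau,\qquad\text{where }\Lambda_n=\sum_{t\le n}\big(z-\mu(A_t)\big).
\end{equation}

\section{Construction of a consistent policy}

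Policy $\pi^0$ applies the scheme of \citet{rob52} and \citet{bk12}, forced selections combined with certainty equivalence, to the classes. After $T$ excursions of $\kappa$, estimate $t_\kappa$ and $d_\kappa$ by sample means. Estimate $r_\kappa$ by the mean of the $T$ total outcomes, each clipped to $[-T^{1/4},T^{1/4}]$.

The policy proceeds in rounds $m=0,1,2,\ldots$. At the start of round $m$ it solves \eqref{lp} with the current estimates and rescales the solution to a probability vector $\hat x$. If $m=0$ or there is no solution, $\hat x$ is uniform. Then, for each class $\kappa$ in turn, it travels to the root by uniformly random actions of $H$ and makes
\[
N_{m\kappa}=1+\lfloor m\hat x_\kappa\rfloor
\]
excursions. The term $1$ is the forced selection. Recoveries are inserted as described in Section 2.1.

\begin{thm}\label{t1}
Let Assumption 1 hold and let $(U,b)$ be a base. Started at $b$, policy $\pi^0$ is feasible, $\E\max_{t\le n}|\Lambda_t|=O(\sqrt n)$, and $S_n/n\to z$ a.s. In particular, under Assumption 2, $z^*=z$, the policy is consistent, and $R^{\pi^0}_n(\theta)=O(\sqrt n)$ for every $\theta$.
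\end{thm}

The next theorem does not use Assumption 2. In it, $p$ ranges over any given nonempty family of positive transition laws, and $f$ ranges over all distributions with finite means.

\begin{thm}\label{t2}
In any finite model with any initial reserve, if a consistent policy exists, then there is a consistent policy with loss $O(\sqrt n)$ for every $\theta$.
\end{thm}

We first need a stability property of \eqref{lp} that holds in degenerate cases too. A \emph{pattern} is a pair $(\mathcal K,P)$ of a set of classes and a subset of $J$. It is \emph{valid} for data $(t_\kappa,r_\kappa,d_\kappa)_\kappa$ if some optimal solution of \eqref{dlp} has equality for all $\kappa\in\mathcal K$ and $\lambda_j=0$ for all $j\notin P$. It is \emph{exact} if some optimal solution has equality precisely on $\mathcal K$ and $\lambda_j>0$ precisely on $P$. We order patterns by making $\mathcal K$ larger and $P$ smaller. A maximal valid pattern is exact.

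\begin{lem}\label{stable}
There is $\epsilon>0$ such that, for all data within $\epsilon$ of the true data, \eqref{lp} has an optimal solution and every valid pattern is also valid for the true data.
\end{lem}

\begin{proof}
Near the true data the feasible region is uniformly bounded. By Lemma \ref{slater} it contains a point $u$ with $\sum d_\kappa u_\kappa\ge\gamma$ in every coordinate. Multiplying the dual constraints by $u$ and summing shows that the optimal dual solutions are uniformly bounded.

Suppose a pattern is valid along a sequence of data converging to the true data. Extract convergent subsequences of optimal primal solutions and of the dual solutions that witness validity. The limits are feasible and have equal objective values, so they are optimal. The dual limit witnesses validity for the true data. There are finitely many patterns, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
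Feasibility holds by construction. Let $G_m$ be the event that the estimates in round $m\ge1$ are within $\epsilon$ of the true data. Each is based on $T\ge m$ excursions. The bias caused by clipping tends to zero. By Hoeffding's inequality, and Cram\'er's for the lengths and increments, an estimate based on $T$ excursions errs by more than $\epsilon$ with probability at most $Ce^{-\gamma\sqrt T}$. Hence $\sum_m m\Prob(G_m^c)<\infty$.

On $G_m$, consider the pattern formed by the support of $\hat x$ and the coordinates in which $\sum\hat x_\kappa\hat d_\kappa$ vanishes. By complementary slackness it is valid for the estimates, and hence for the true data. Fix one witness $\lambda$ for each valid pattern. Then
\[
\sum_\kappa\hat x_\kappa(zt_\kappa-r_\kappa)=\lambda\cdot\sum_\kappa\hat x_\kappa(d_\kappa-\hat d_\kappa),\qquad
\sum_\kappa\hat x_\kappa d_\kappa\ge\sum_\kappa\hat x_\kappa(d_\kappa-\hat d_\kappa).
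\]
The errors in the outcome estimates do not appear here, which is why finite means suffice. Put
\[
\chi_m=1+m1\{G_m^c\}+\sum_\kappa N_{m\kappa}\|\hat d_\kappa-d_\kappa\|,\qquad\chi_0=1 .
\]
Whether or not $G_m$ occurs,
\begin{equation}\label{round}
\Big|\sum_\kappa N_{m\kappa}(zt_\kappa-r_\kappa)\Big|\le C\chi_m,\qquad
\sum_\kappa N_{m\kappa}d_{\kappa,j}\ge-C\chi_m\quad(j\in J).
\end{equation}

Since $N_{m\kappa}\le m+1\le2T$, the estimate in force during the $i$th excursion of $\kappa$, for $i\ge2$, uses at least $i/3$ excursions. Sample means form a reverse martingale. By Doob's inequality, the supremum of their errors over $T\ge i/3$ has mean $O(i^{-1/2})$. Rounds $0,\ldots,M$ contain at most $(M+1)^2$ excursions of each class. Summing over $i$ gives
\begin{equation}\label{chi}
\E\sum_{m\le M}\chi_m=O(M).
\end{equation}

Take $M=\lceil\sqrt{2n}\rceil$. Round $m$ has at least $m$ periods, so rounds $0,\ldots,M$ cover the first $n$ periods. At any time in these rounds, the regular periods contribute to $D$ and to $\Lambda$ the sums in \eqref{round} for the completed rounds, plus four remainders. The maximum of each remainder has mean $O(M)$:
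\begin{itemize}
\item The means of the completed excursions in the current round total $O(M)$.
\item The centered contributions of completed excursions are, for each class, partial sums of at most $(M+1)^2$ i.i.d.\ vectors with finite variance. Doob's inequality applies.
\item An unfinished excursion contributes at most $C$ times the longest excursion length. This length has second moment $O(M^2)$.
\item There are $O(M)$ travels, each of bounded mean length.
\end{itemize}
By \eqref{nrec}, \eqref{round} and \eqref{chi}, the expected number of recoveries is $O(M)$. Each has bounded mean duration given the past. Therefore $\E\max_{t\le n}|\Lambda_t|=O(\sqrt n)$.

The Borel--Cantelli lemma gives $\Lambda_n/n\to0$ a.s.\ along $n=i^4$. Since $\Lambda$ has bounded increments, this holds along all $n$. By \eqref{slln}, $S_n/n\to z$ a.s. Under Assumption 2, Lemma \ref{slater} then gives $z^*=z$, and \eqref{Lambda} gives the bound on the loss.
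\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\pi$ be consistent. Consider first those $\theta$ for which all outcomes are normal with unit variance. The laws of a finite history under these parameters are mutually absolutely continuous. So the set of configurations that $\pi$ visits with positive probability is the same for all of them. Its upward closure $U$ is invariant, and $\pi$ almost surely uses only actions allowed in $U$.

Call a minimal element $b$ of $U$ \emph{terminal} if $b\lead b'$ implies $b'\lead b$ for every minimal $b'$. There are finitely many minimal elements, so every $q\in U$ satisfies $q\lead b$ for some terminal $b$. For terminal $b$, let $U_b$ be the upward closure of the set reachable from $b$. Any reachable $q$ lies above a minimal $b'$ with $b\lead b'$, so $q\lead b$. A path that shows this stays in the reachable set. Hence $(U_b,b)$ is a base. Let $z_b(\theta)$ be the value of its program \eqref{lp}.

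Since $b$ is minimal, $\pi$ visits it with positive probability. From then on $\pi$ uses only actions allowed in $U_b$. Consistency and Lemma \ref{slater} give $z^*(\theta)\le z_b(\theta)$. Both sides depend only on $p$ and the means, so this holds for every $\theta$.

Now steer from $q_0$ to some terminal $b$ by Lemma \ref{steer}, and then run $\pi^0$ for $(U_b,b)$. This policy is feasible, and its average outcome tends to $z_b\ge z^*$. The expected limit is at most $z^*$ by definition. So $z_b=z^*$ for each $b$ that is reached with positive probability. The steering time has finite mean, and Theorem \ref{t1} gives the rate.
\end{proof}

\section{Construction of a rate efficient policy}

In this section Assumption 2 holds and the base is $(W,q_0)$, so $z=z^*$. To detect ties in \eqref{lp} we strengthen Assumption 1 slightly.

\begin{as}
Every $f_o$ has a finite absolute moment of order $1+\delta$ for some $\delta>0$. Neither $\delta$ nor a bound on the moment is known.
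\end{as}

The policy first identifies an exact pattern. It then tries to use the actions of that pattern for a long time, without running short of any resource and without hoarding a resource that has a positive price.

\medskip\noindent\textbf{Attempts.}
Let $E$ be a set of actions of $H$, let $P\subseteq J$, and let $m,B$ be positive integers. An \emph{attempt} for $(E,P)$ of \emph{length} $m$ and \emph{level} $B$ is prepared by steering to $(s_0,K)$ and making $B$ recoveries. Some \emph{rule} then chooses actions of $H$ for at most $m$ periods. Let $D$ be the increment since the preparation ended. The attempt stops and \emph{fails} as soon as one of the following occurs:
\begin{itemize}
\item $D_j<-B$ for some $j\in J$;
\item $D_j>B$ for some $j\in P$;
\item more than $B$ actions outside $E$ have been taken.
\end{itemize}
Otherwise it \emph{succeeds} after $m$ periods. Before each period every resource in $J$ is at least $K$, so every rule is feasible. An attempt for a pattern $(\mathcal K,P)$ is one in which $E$ consists of the actions of the classes in $\mathcal K$.

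Let $\nu$ be the number of actions of $H$, and let $\eta=1/(2\nu+2)$. Given an attempt and an estimated transition law $\hat p$ on $H$, define $\nu+1$ rules. Rule $\sigma_0$ maximizes the probability of success under $\hat p$. For each action $a$, let $n_a$ be the largest integer such that some rule takes $a$ at least $n_a$ times with $\hat p$-probability at least $\eta$, and let $\sigma_a$ be such a rule. These rules can be found by finite dynamic programming. The rule $\sigma(\hat p)$ follows one of them, chosen uniformly at random.

\medskip\noindent\textbf{The policy.}
Fix a nondecreasing $g$ with $g(n)\to\infty$, and put
\[
g_k=\max\big\{3,\min\{k,\lfloor g(2^k)\rfloor\}\big\},\qquad\epsilon_k=1/\log g_k .
\]
Policy $\pi^1$ starts in stage 1. Stage $k$ has three steps.

\begin{enumerate}
\item \emph{Forced selections.} Make excursions, with travels and recoveries as in $\pi^0$, until each class has had $kg_k$ of them in total. For each class, estimate the mean length, outcome, increment and arc counts of an excursion by averaging the observations clipped to $[-g_k^{1/4},g_k^{1/4}]$. Call data for \eqref{lp} \emph{plausible} if they are within $\epsilon_k$ of the estimates. Call a positive transition law plausible if its mean arc counts are. Among the patterns that are valid for some plausible data, choose a maximal one; if there is none, choose any pattern. All attempts in this stage use this pattern.

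\item \emph{Long attempt.} Check whether some rule, at length $4^k$ and level $kg_k$, succeeds with probability at least $1-16^{-k}$ under every plausible transition law. If so, make this attempt. If it succeeds, go directly to stage $2k$.

\item \emph{Short attempts.} Make attempts of length $2^k$ with the rule $\sigma(\hat p)$. Here $\hat p$ is the empirical transition law from all previous short attempts, arbitrary for untried actions. The level is the smallest of $1,2,4,\ldots$ that has been used in fewer than $kg_k$ short attempts since stage 1 began. After each attempt, go to stage $k+1$ if the short attempts of this stage have lasted at least $2^k$ periods in total, not counting preparations.
\end{enumerate}

\begin{thm}\label{t3}
Under Assumptions 2 and 3, policy $\pi^1$ is consistent. For every $\theta$, exactly one of the following holds.
\begin{enumerate}
\item[(i)] $R_n^*(\theta)=O(\log n)$, and $R_n^{\pi^1}(\theta)=O\big(g(n)\log n\big)$.
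\item[(ii)] $R_n^*(\theta)\ge n^\gamma$ for some $\gamma>0$ and all large $n$, and
\[
R_n^{\pi^1}(\theta)=O\big(R_n^*(\theta)\,g(n)\log n\big).
\]
\end{enumerate}
\end{thm}

The proof uses three lemmas. The first relates levels to losses. For a function $h$ on the states of $H$, let $\nabla h(o)$ be its value at the destination of $o$ minus its value at the origin.

\begin{lem}\label{level}
Consider attempts for an exact pattern.
\begin{enumerate}
\item[(a)] For any bounded stopping time $\tau$, such attempts and their preparations contribute to $\E\Lambda_\tau$ at most $C$ times the expected sum of their levels.
\item[(b)] There is $C_1$ such that, if $B\ge C_1(1+R_m^*)$, some rule of length $m$ and level $B$ succeeds with probability at least $3/4$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\lambda$ witness exactness. The maximum of $\mu\cdot\xi+\lambda\cdot\bar d(\xi)$ over flows of mass one is $z$. The supports of the maximizers have union $E$. By strict complementarity in linear programming there are $h$ and $\phi\ge0$, with $\phi(a)=0$ precisely for $a\in E$, such that
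\[
z-\mu(a)=\phi(a)+\sum_{o\text{ of }a}p(o)\big(\lambda\cdot d(o)+\nabla h(o)\big).
\]
Consequently, over any stretch of periods in $H$ from $s$ to $s'$ with increment $D$, the increase of $\Lambda$ equals
\begin{equation}\label{decomp}
\sum_t\phi(A_t)+\lambda\cdot D+h(s')-h(s)
\end{equation}
plus a sum of bounded martingale differences. Throughout an attempt, \eqref{decomp} is at most $CB$. The preparation has mean duration at most $CB$. Optional stopping gives (a).

For (b), take a feasible policy with $R_m^\pi\le R_m^*+1$ and use it as a rule, simulating its outcomes privately. It keeps $D_j\ge-y_{0,j}$, so \eqref{decomp} stays above $-C$. If $B\ge\max_jy_{0,j}$, it can fail only in the second or third way. In both cases \eqref{decomp} is at least $\gamma B-C$. At the time the attempt ends, the mean of \eqref{decomp} is at most $R_m^*+1$. Markov's inequality gives (b).
\end{proof}

The second lemma is a form of the explore-or-exploit alternative of \citet{ks02}. Quantiles of visit counts were used to avoid dependence on the horizon by \citet{lwy21}. Let $p_a$ and $\hat p_a$ be the true and estimated arc distributions of action $a$, and let $N_a$ be the number of times an attempt takes $a$. Call the attempt \emph{informative} if
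\begin{equation}\label{inf}
N_a\,\KL(\hat p_a,p_a)>\frac{\eta^2}{2\nu}\quad\text{for some }a,
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. The policy does not need to recognize this event.

\begin{lem}\label{explore}
Suppose that some rule succeeds with probability at least $3/4$ under $p$. Then, for every $\hat p$, the attempt with rule $\sigma(\hat p)$ is successful or informative with probability at least $\eta^2$ under $p$.
\end{lem}

\begin{proof}
Draw the successive arcs of each action in advance. Let $m_a$ be the largest integer $\le m$ with $m_a\KL(\hat p_a,p_a)\le\eta^2/(2\nu)$. The attempt is informative if and only if $N_a>m_a$ for some $a$.

For any rule, the event $G$ that the attempt is successful or informative is determined by the rule's randomization and the first $m_a$ arcs of each action. Indeed, one can run the rule until it stops or asks for a further arc. By Pinsker's inequality, the probabilities of $G$ under $p$ and $\hat p$ differ by at most $\eta/2$.

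For the rule in the hypothesis, $G$ therefore has $\hat p$-probability at least $1/2=(\nu+1)\eta$. So either success or one of the events $\{N_a>m_a\}$ has $\hat p$-probability at least $\eta$. By their definitions, $\sigma_0$ or $\sigma_a$, respectively, gives the same event $\hat p$-probability at least $\eta$. Under that rule $G$ has $p$-probability at least $\eta/2$. The rule is chosen with probability $2\eta$.
\end{proof}

The third lemma shows that a subpolynomial loss can always be made logarithmic, by a rule that tolerates a fixed error in $p$. Gaps of this kind, between polynomial and exponential lifetimes, are known for vector addition systems \citep{ler18} and are studied for their probabilistic versions by \citet{ak23} and \citet{aj26}. We need uniformity in the transition law, and give a full proof.

\begin{lem}\label{gap}
Suppose that $\liminf_n\log(1+R_n^*)/\log n=0$. Then there are a constant $C_2$ and a neighborhood of $p$ with the following property. For each exact pattern and each $m\ge2$, a single rule of length $m$ succeeds at every level $B\ge C_2\log m$ with probability at least $1-m^{-2}$, under every transition law in the neighborhood.
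\end{lem}

\begin{proof}
There are finitely many patterns, so we may fix one. Let $(E_0,P)$ be its pair of actions and resources.

\emph{Step 1: an extremal pair.} Call $(E,I)$ \emph{sustainable} if there is a sequence of attempts for $(E,I)$ with $m\to\infty$, $B\to\infty$ and $B=m^{o(1)}$, whose success probabilities under $p$ are bounded away from zero. By Lemma \ref{level}(b), $(E_0,P)$ is sustainable. Choose a sustainable pair with $E\subseteq E_0$ and $P\subseteq I\subseteq J$ such that $E$ cannot be reduced and $I$ cannot be enlarged. Fix a corresponding sequence of attempts. Since $B<m$ eventually, $E$ is nonempty. In each attempt, the periods with actions in $E$ form $O(B)$ runs of consecutive periods.

We claim the following. Let $\zeta$ be a function on the arcs of $E$ with nonpositive mean under each action, extended by zero to the other arcs. If its running sum $Z_t$ is at least $-CB^2$ throughout these attempts, then $\zeta\equiv0$.

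Indeed, $Z_t+CB^2$ is a nonnegative supermartingale, so $Z_t$ exceeds $B^3$ with probability $O(1/B)$. Stop also when this happens. The stopped process is $O(B^3)$, and the expected sum of the absolute values of its conditional drifts is $O(B^2)$. Expanding $Z_t^2$ shows that the expected sum of the values $\zeta^2$ is $O(B^6)$. Suppose $\zeta$ is not identically zero on the arcs of $a$. Then $a$ is taken at most $B^7$ times with probability $1-o(1)$. So $(E\setminus\{a\},I)$ is sustainable, with levels $B+B^7$. This contradiction proves the claim.

\emph{Step 2: its structure.} We use Farkas' lemma in the following form. If a function $\zeta_0$ on the arcs of $E$ has nonpositive mean under every flow supported in $E$, then for some $h$ the function $\zeta_0+\nabla h$ has nonpositive mean under every action of $E$.

Suppose $a\in E$ is used by no flow supported in $E$, and let $\zeta_0$ be the indicator of its arcs. Then $\nabla h$ has nonpositive means on $E$ and a negative mean at $a$. Its running sum is $O(B)$, because it telescopes on each run. This contradicts the claim. Hence $E$ is the support of a flow. It therefore splits into closed, strongly connected parts $E_i$ with disjoint sets of states.

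Let $V_i\subseteq\mathbb{R}^I$ be spanned by the $I$-increments of closed walks in $E_i$. This space does not depend on $p$. Fix a state of $E_i$, and let $\psi(s)$ be the $I$-increment along a fixed path in $E_i$ from that state to $s$. For an arc $o$ of $E_i$, the vector
\[
\ell(o)=d_I(o)-\nabla\psi(o)
\]
is the difference of the increments of two closed walks, so it lies in $V_i$. Thus every flow $\xi_i$ in $E_i$ has $\bar d_I(\xi_i)\in V_i$.

Consider the convex cone of all vectors
\begin{equation}\label{cone}
\Big(\big(\bar d_I(\xi_i)\big)_i,\ \sum_i\bar d_{J\setminus I}(\xi_i)-y\Big),\qquad \xi_i\text{ a flow in }E_i,\quad y\ge0 .
\end{equation}
We show that it is all of $\prod_iV_i\times\mathbb{R}^{J\setminus I}$. Otherwise there are $v_i\in V_i$ and $w\ge0$, not all zero, such that $v_i\cdot\bar d_I(\xi)+w\cdot\bar d_{J\setminus I}(\xi)\le0$ for every flow $\xi$ in $E_i$. For a suitable $h$, the function
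\[
\zeta=v_i\cdot d_I+w\cdot d_{J\setminus I}+\nabla h\quad\text{on the arcs of }E_i
\]
then has nonpositive means. Each of the $O(B)$ runs stays in one part and has $I$-increment $O(B)$. So
\[
Z_t=w\cdot D_{t,J\setminus I}+O(B^2)\ge-CB^2 .
\]
By the claim, $\zeta\equiv0$, and hence $w\cdot D_{t,J\setminus I}=O(B^2)$. A resource $j$ with $w_j>0$ would then satisfy $D_{t,j}=O(B^2)$ and could be added to $I$. So $w=0$. Summing $\zeta$ around closed walks now shows that $v_i$ is orthogonal to $V_i$. So every $v_i=0$, a contradiction.

\emph{Step 3: the rule.} Start with flows of full support on the parts, and correct their drifts using \eqref{cone}. After normalizing, we obtain flows $\xi_i$ of mass one with support $E_i$, weights $\alpha_i>0$ summing to one, and $\beta>0$, such that
\[
\bar d_I(\xi_i)=0,\qquad\sum_i\alpha_i\bar d_j(\xi_i)\ge3\beta\quad(j\in J\setminus I).
\]
Let $v$ range over an orthonormal basis of $V_i$ and its negatives, or let $v=0$ if $V_i=\{0\}$. By \eqref{cone}, we can perturb $\xi_i$ to a flow of mass one with the same support, whose $I$-drift is a positive multiple of $v$ and whose other drifts change by at most $\beta$. The stationary policy of this flow is irreducible on $E_i$. A \emph{block} of type $v$ consists of $T$ periods of that policy.

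Choose $T$ large, and then a small neighborhood of $p$, so that the following hold for every law in the neighborhood and every starting state in $E_i$.
\begin{itemize}
\item Each block has mean increment at least $T(\bar d_j(\xi_i)-2\beta)$ in each resource $j\in J\setminus I$.
\item For every unit vector $x\in V_i$, a type minimizing $x\cdot v$ gives the block sum of $x\cdot\ell$ a mean of at most $-1$.
\end{itemize}

Let $\rho=1+\beta/(2\Delta)$. In round $l=0,1,\ldots$, the rule visits each part $E_i$ in turn, traveling by uniformly random actions, and runs $\lceil\alpha_i\rho^l\rceil$ blocks there. Let $X_i\in V_i$ be the sum of $\ell$ over all previous blocks in $E_i$. The next block in $E_i$ has a type minimizing $X_i\cdot v$.

The Euclidean norm $|X_i|$ has bounded increments, and its drift is at most $-1/2$ above a fixed level. By \citet{haj82}, such a process satisfies $\Prob(|X_i|>u)\le Ce^{-\gamma u}$ after any number of blocks.

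Now take $j\in J\setminus I$. The conditional mean increments of the blocks of round $l$ sum to at least $T\beta\rho^l-C$. Any initial part of that round contributes at least $-T\Delta\rho^l-C$. So after $N$ blocks, the last of them in round $l$, the conditional means sum to at least
\[
T\beta\,\frac{\rho^l-1}{\rho-1}-T\Delta\rho^l-C(l+1)\ \ge\ T\Delta\rho^l-C(l+1)\ \ge\ \gamma N-C .
\]
By Azuma's inequality and a union bound over $N$, the total increment of the blocks ever falls below $-u$ with probability at most $Ce^{-\gamma u}$.

Only $O(\log m)$ rounds begin within $m$ periods, and the travel times have uniformly geometric tails. Only travels use actions outside $E$. Moreover, $D_I-\sum_iX_i$ is at most $C$ times the number of rounds begun plus $C$ times the total travel time. A union bound over at most $m$ blocks now shows that, for large $C_2$, the attempt for $(E,I)$ fails with probability at most $m^{-2}$. Success for $(E,I)$ implies success for $(E_0,P)$.
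\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Feasibility holds by construction. Call a sequence \emph{negligible} if it is $O(e^{-uk})$ for every $u>0$.

\emph{Step 1: the pattern.} Let $G_k$ be the event that the estimates from the first $kg_k$ forced excursions of each class are within $\epsilon_k$ of the true means. We draw these excursions in advance, so $G_k$ is defined even if stage $k$ is skipped. Conditioning on the arcs and applying Minkowski's inequality shows that the total outcome of an excursion has a finite moment of order $1+\delta$. So the bias from clipping is $O(g_k^{-\delta/4})\le\epsilon_k/2$ for large $k$. By Hoeffding's inequality,
\[
\Prob(G_k^c)\le C\exp\big(-k\sqrt{g_k}\,\epsilon_k^2/8\big)
\]
for large $k$, which is negligible.

On $G_k$ the true data are plausible, and all plausible data are within $2\epsilon_k$ of them. For large $k$, Lemma \ref{stable} shows that the chosen pattern is a maximal valid pattern for the true data, so it is exact. Also, $p$ is plausible, and the plausible laws converge to $p$ uniformly as $k\to\infty$. This is because each action belongs to a class, and transition probabilities are ratios of mean arc counts. We redefine $G_k$ to be empty for the finitely many $k$ that are not large enough.

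\emph{Step 2: reduction to short attempts.} By induction, stage $k\ge2$ begins after at least $2^k$ periods. So for $n\ge2$ the first $n$ periods lie in stages $k\le\bar k=\lfloor\log_2n\rfloor$. We bound the contributions of these stages to $\E\Lambda_\tau$, for $\tau\le n$.

A forced excursion, with its travel and recoveries, has bounded mean duration. So the forced selections contribute $O(\bar kg_{\bar k})$. The attempts of stage $k$ last $O(4^k)$ periods, apart from preparations. Hence these periods contribute $O(1)$ in total on the events $G_k^c$. Preparations, and attempts on $G_k$, are bounded through their levels as in Lemma \ref{level}(a).

A successful long attempt doubles the stage number, so the levels of these attempts sum to at most $2\bar kg_{\bar k}$. A failed long attempt occurs in stage $k$ with probability at most $16^{-k}+\Prob(G_k^c)$, so the levels of failed ones have bounded expected sum. Let $\Sigma_k$ be the sum of the levels of the short attempts in stage $k$. We have shown that
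\begin{equation}\label{main}
R_n^{\pi^1}\le C\,\bar kg_{\bar k}+C\,\E\sum_{k\le\bar k}\Sigma_k .
\end{equation}

A short attempt at a level $\ge\Delta2^k$ in a stage $\le k$ cannot fail, and a success ends its stage. So such a level is used at most $k<kg_k$ times in these stages, and all levels of short attempts in stage $k$ are at most $2\Delta2^k$. There are at most $2^k$ short attempts in the stage. Hence $\Sigma_k\le C4^k$ always.

\emph{Step 3: case (i).} Suppose the hypothesis of Lemma \ref{gap} holds. Under complete information, make one attempt of length $n$ and level $\lceil C_2\log n\rceil$, and then follow any feasible policy. By Lemmas \ref{level}(a) and \ref{gap}, this gives $R_n^*=O(\log n)$.

For large $k$ we have $kg_k\ge C_2\log4^k$, so on $G_k$ the long attempt is available. Thus
\[
\E\Sigma_k\le C4^k\big(16^{-k}+\Prob(G_k^c)\big),
\]
which is summable. By \eqref{main}, $R_n^{\pi^1}=O(g(n)\log n)$.

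If the hypothesis of Lemma \ref{gap} fails, then $R_n^*\ge n^\gamma$ for some $\gamma>0$ and all large $n$. It remains to prove the upper bound in (ii).

\emph{Step 4: few attempts are informative.} We show that, for each $\gamma>0$, the probability that more than $\gamma kg_k$ short attempts in stages $\le k$ are informative is negligible.

Fix an action $a$. Let $\hat p_{a,T}$ be the empirical law of its first $T$ arcs in short attempts, and put $M_T=T(\hat p_{a,T}-p_a)$. In stages $\le k$ we have $T<2^{k+2}$. Define
\[
\Gamma_i=2^{-i}\max_{T<2^{i+1}}\|M_T\|^2,\qquad
\Xi_l=2^{-l/2}\max_{2^l\le T<2^{l+1}}\|M_T-M_{2^l-1}\| .
\]
Since $p_a$ is positive, $\KL(\hat p_{a,T},p_a)\le C\|M_T\|^2/T^2\le C2^{-i}\Gamma_i$ for $2^i\le T<2^{i+1}$. An attempt that starts with $T$ in this range and satisfies \eqref{inf} for $a$ increases $T$ by at least $2^i/(C\Gamma_i)$. So there are at most $1+C\Gamma_i$ such attempts. At most one more starts with $T=0$.

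By the Cauchy--Schwarz inequality,
\[
\Gamma_i\le\Big(\sum_{l\le i}2^{(l-i)/2}\Xi_l\Big)^2\le C\sum_{l\le i}2^{(l-i)/2}\Xi_l^2 .
\]
So the number of attempts that satisfy \eqref{inf} for $a$ is at most $C\sum_{l\le k+1}(1+\Xi_l^2)$. The $\Xi_l$ are independent, and they are uniformly sub-Gaussian by Hoeffding's maximal inequality. A Chernoff bound shows that this sum exceeds $\gamma kg_k/\nu$ with probability at most $C^ke^{-\gamma'kg_k}$, for some $\gamma'>0$. This is negligible, and we sum over $a$.

\emph{Step 5: the level stays low.} Let $B_k$ be the smallest power of two that is at least $C_1(1+R^*_{2^k})$, where we take $C_1\ge1$. Let $F_k$ be the event that a short attempt in stage $k$ has level above $B_k$. On $F_k$, level $B_k$ has been used at least $kg_k$ times. At most $kg_k/2$ of these uses were in stages $\le k/2$.

Call a short attempt \emph{relevant} if it has level $B_k$ and lies in a stage $k'\in(k/2,k]$ for which $G_{k'}$ occurs. Outside an event of negligible probability, $F_k$ implies that there are at least $kg_k/2$ relevant attempts. Since $R^*_n$ is nondecreasing, Lemmas \ref{level}(b) and \ref{explore} apply to each of them. So each is successful or informative with conditional probability at least $\eta^2$.

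By Azuma's inequality, outside another event of negligible probability, $F_k$ implies that at least $\eta^2kg_k/4$ relevant attempts are successful or informative. At most $k$ are successful, and $g_k\to\infty$. Step 4 now shows that $\Prob(F_k)$ is negligible.

In stages $\le\bar k$, each level up to $B_{\bar k}$ is used at most $\bar kg_{\bar k}$ times. Higher levels occur in stage $k$ only on $F_k$. Therefore
\[
\E\sum_{k\le\bar k}\Sigma_k\le2B_{\bar k}\,\bar kg_{\bar k}+C\sum_k4^k\Prob(F_k)
=O\big((1+R_n^*)\,\bar kg_{\bar k}\big).
\]
Together with \eqref{main}, this proves (ii).

\emph{Step 6: consistency.} Theorem \ref{t1} gives $R_n^*=O(\sqrt n)$, and $g_k=O(k)$. So in both cases $R_n^{\pi^1}=O(\sqrt n\log^2n)$. Apply \eqref{decomp} to the true trajectory, without write-offs. That expression is bounded below, so $\E|\Lambda_n|\le R_n^{\pi^1}+O(\sqrt n)$. Almost sure convergence follows as in Theorem \ref{t1}.
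\end{proof}

\section{Rate of Convergence - Examples}

All three examples have one state.

\medskip\noindent\textbf{The value and the role of Assumption 2.}
Let $L=1$. The first action has outcome 1 and increment $+2$ or $-1$, with equal probabilities. The second has outcome 0 and increment 0. The usual linear program, based on mean costs, is strictly feasible and has value 1. If $y_0=0$, however, the first action is never allowed and $z^*=0$.

If $y_0=1$, then $z^*>0$. But the first use of the first action empties the reserve forever with probability $1/2$, so no policy is consistent. Thus both alternatives in Theorem \ref{t2} occur.

\medskip\noindent\textbf{Infinitely many exponents.}
Let $y_0=0$, and take $L$ resources and actions $a_0,\ldots,a_L$. For $j\ge1$, action $a_j$ adds one unit to resource $j$. For $j<L$, it also changes resource $j+1$ by a fair $\pm1$. The outcome of $a_L$ is 0, and all other outcomes are 1. We show that $R_n^*$ is of exact order $n^{1/2^L}$. The case $L=1$ is the zero drift example of \citet{kk22}.

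Let $N_j$ be the number of uses of $a_j$ in $n$ periods. Let $\Phi_j(T)$ be the greatest depth below zero reached by the sum of its first $T$ signs. Consider the policy that takes $a_j$ for the smallest $j$ such that resource $j+1$ is positive, and $a_L$ if there is none. It uses $a_{j+1}$ only when resource $j+1$ is zero, so $N_{j+1}\le1+\Phi_j(N_j)$. By Doob's inequality,
\[
\E N_{j+1}\le1+2\sqrt{\E N_j}.
\]
Hence $z^*=1$, and the loss of this policy is $\E N_L=O(n^{1/2^L})$.

Conversely, every feasible policy has $\Phi_j(N_j)\le N_{j+1}$. Choose an integer $C$ such that $\Prob(\Phi_j(Cx^2)\le x)\le1/(4L)$ for all integers $x\ge1$. Put $x_L=\lceil2\E N_L\rceil+1$ and $x_j=Cx_{j+1}^2$. With probability at least $1/4$, we have $N_L\le x_L$ and $\Phi_j(x_j)>x_{j+1}$ for all $j<L$. On this event $N_j\le x_j$ for all $j$. So $n\le(L+1)x_0=O\big(x_L^{2^L}\big)$, which is the lower bound.

Thus the order $\sqrt n$ in Theorems \ref{t1} and \ref{t2} cannot be improved, even under complete information. Policy $\pi^1$ attains each exponent $1/2^L$ without knowing that the signs are fair or that the outcomes are tied.

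\medskip\noindent\textbf{The factor $g$ is necessary.}
Take two actions with zero increments and means $\mu_1>\mu_2$, so that $R_n^*=0$. Suppose a policy has loss $n^{o(1)}$ for all distributions satisfying Assumption 3. The lower bound of \citet{lr85} and \citet{bk96} gives
\[
\liminf_{n\to\infty}\frac{R_n^\pi}{\log n}\ge\frac{\mu_1-\mu_2}{\KL(f_2,f_2')}
\]
for every such distribution $f_2'$ with mean above $\mu_1$. Let $f_2'$ mix $f_2$ with a sufficiently distant point mass of weight $\epsilon$. Then $\KL(f_2,f_2')\le-\log(1-\epsilon)$, so $R_n^\pi/\log n\to\infty$. This obstruction is known; see \citet{ash21}. It shows that Theorem \ref{t3} is false for bounded $g$.

\section{Conclusion and Extensions}

For irreducible models with average cost constraints on every sample path, feasibility alone is enough for learning. The resources that cannot be increased form a finite state variable, and the others give a strictly feasible linear program. Forced selections and certainty equivalence then yield loss $O(\sqrt n)$. A second policy achieves the complete information exponent at every parameter value. In particular, a policy with loss $n^{o(1)}$ on a family of parameters satisfying Assumption 3 exists if and only if that rate is possible at each of them under complete information.

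Several questions remain. We do not know whether the factor $g(n)\log n$ in Theorem \ref{t3}(ii) can be replaced by a constant. For outcomes with a known bounded range, one would like to remove $g$ in case (i) and find the exact constant. Finally, our policies are not computationally efficient. For general models this is unavoidable, since deciding feasibility already requires doubly exponential time \citep{jls15}. It would be useful to find subclasses in which the same guarantees can be obtained in polynomial time.

\end{document}
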